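\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rreg}{\mathbb{R}^D_{\mathrm{reg}}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}

\title{One-connection rule by vertex deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small \noindent{\bf Abstract.}
The covariances in a linear structural equation model are rational functions of parameters attached to a mixed graph. The one-connection rule of Adhikari, Gross, H\"ark\"onen and Tsigaridas writes each covariance as a quotient of two finite sums over subgraphs, whether or not the graph has directed cycles. Their proof quotes the Coates formula for the inverse of a matrix, which is usually obtained from the theory of determinants or from a sign-reversing involution. We prove the rule in full generality with neither tool. Deleting the first vertex of a one-connection leaves a one-connection of a smaller graph, and this reduces all of the cancellation to a single inductive computation. We also include a short proof, independent of the rule, that the parametrization of a simple mixed graph is generically finite-to-one.
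}

\section{Introduction}

A structural equation model expresses each of several random variables in terms of some of the others and a noise term. The pattern of dependence is recorded in a mixed graph, where directed edges stand for direct effects and bidirected edges for correlated noise. We consider \emph{linear} models with Gaussian noise, and we allow feedback, so the graph may have directed cycles.

Let $G=(V,D,B)$ be a mixed graph without self-loops, with vertices $V=\{1,\dots,n\}$, directed edges $D$, and bidirected edges $B$. Write $\Rreg$ for the set of real $n\times n$ matrices $\Lambda=(\lambda_{ij})$ such that $\lambda_{ij}=0$ for $(i,j)\notin D$ and $I-\Lambda$ is invertible. Write $PD(B)$ for the set of symmetric positive definite matrices $\Omega=(\omega_{ij})$ whose off-diagonal entries vanish outside $B$. The covariance matrices $\Sigma=(\sigma_{ij})$ of the model are the values of the map
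\[
\phi_G(\Lambda,\Omega)=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1},
\qquad (\Lambda,\Omega)\in\Rreg\times PD(B).
\]

Much of the algebraic study of these models, surveyed in \cite{drton}, depends on reading $\Sigma$ from the graph. For acyclic $D$, the \emph{trek rule} gives each $\sigma_{ij}$ as a finite sum of monomials (see \cite{STD}), but directed cycles turn this sum into a series. In \cite[Prop.~2.5 and Cor.~3.12]{DST}, the authors obtain rational expressions for all minors of $\Sigma$ in terms of self-avoiding trek flows. In \cite{AGHT}, Adhikari, Gross, H\"ark\"onen and Tsigaridas give a rational expression for $\sigma_{ij}$ in terms of the 1-connections and linear subgraphs of the graph of $I-\Lambda$. This \emph{1-connection rule} is their main theorem. They use it to show that $\phi_G$ is generically finite-to-one for simple $G$, a result that also appears, as a statement about dimension, in \cite[Thm.~4]{ADDOW}.

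The proof of the rule in \cite{AGHT} is a substitution into the formula of Coates \cite{coates} for the inverse of a matrix, a variant of Mason's gain formula \cite{mason}. The work therefore lies in proving that formula. The standard proof \cite[Thm.~5.3.2]{BC}, \cite[Sec.~2]{vigneaux} expands the determinant over linear subgraphs, identifies the cofactors by Laplace expansion, and then invokes Cramer's rule. In \cite{zeilberger}, Cramer's rule is proved from first principles by a sign-reversing involution, using the effect of a transposition on the number of inversions. To reach the Coates formula from there, one must still pass from inversions to cycles. Other proofs begin with the series of all walks and use heaps of cycles \cite{viennot}, or an involution that moves cycles into and out of a walk \cite{talaska}.

In this paper, we prove the 1-connection rule (Theorem~\ref{thm:rule}) directly from the definitions. Let $N$ be the matrix of signed sums of 1-connections of a matrix $A$, and let $\Delta$ be the signed sum of its linear subgraphs. We show that $NA=\Delta I$ by deleting one edge for the diagonal entries and one vertex for the others. The proof uses no determinants, signs of permutations, involutions, or infinite series, and it quotes nothing beyond the basic facts on linear independence.

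Both deletions have precedents. The edge deletion is the step that identifies the cofactors in \cite{BC,vigneaux}. Removing the vertices of a path one at a time underlies the expansion of Feenberg \cite{feenberg} and the path-sum formula \cite[Thm.~3.2]{GTJ}, which are the earlier results closest to our argument. They are built from inverses associated with the smaller graphs, and these need not exist for a given $\Lambda\in\Rreg$. Our contribution is the observation that the polynomial identity $NA=\Delta I$ follows at once from the same identity on one vertex fewer, with no division and no pairing of terms. We have not found this argument in the literature.

Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:rule} proves the rule, recovers the trek rule, works through an example, and ends with the identifiability theorem for simple graphs.

\section{Preliminaries}\label{sec:prelim}

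Directed graphs in this section may have self-loops, and a self-loop counts as a cycle. Paths and cycles are directed and do not repeat vertices. A single vertex is a path of length zero.

\begin{definition}[Linear subgraphs and 1-connections]
A \emph{linear subgraph} of a directed graph is a collection of vertex-disjoint cycles that covers every vertex. A \emph{1-connection from $i$ to $j$} consists of a path from $i$ to $j$ and a possibly empty collection of cycles, all vertex-disjoint, that together cover every vertex. We write $\calL$ and $\calC_{i\to j}$ for the sets of these subgraphs.
\end{definition}

For a subgraph $H$ of a weighted directed graph, $c(H)$ is the number of its cycles and $w(H)$ is the product of its edge weights, an empty product being $1$.

\begin{definition}\label{def:sums}
Let $A=(a_{uv})$ be a real square matrix with rows and columns indexed by a finite nonempty set $V$. In the complete directed graph on $V$, self-loops included, give the edge $u\to v$ the weight $a_{uv}$. Using this graph, define a number $\Delta=\Delta(A)$ and a matrix $N=N(A)$ by
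\[
\Delta=\sum_{L\in\calL}(-1)^{c(L)}w(L),
\qquad
N_{ij}=\sum_{C\in\calC_{i\to j}}(-1)^{c(C)+1}w(C).
\]
\end{definition}

A subgraph that contains an edge of weight zero contributes nothing. We may therefore discard any such edges without changing $\Delta$ or $N$.

\section{The 1-connection rule and identifiability}\label{sec:rule}

We begin with the identity on which the rule rests.

\begin{proposition}\label{prop:main}
Every real square matrix $A$ satisfies $NA=\Delta I$.
\end{proposition}

\begin{proof}
Fix $i\in V$. A linear subgraph has exactly one edge $j\to i$ entering $i$, where possibly $j=i$. Deleting this edge opens one cycle into a path from $i$ to $j$, and every 1-connection from $i$ to $j$ arises in this way exactly once. Hence
\begin{equation}\label{eq:edge}
\Delta=\sum_{j\in V}N_{ij}\,a_{ji}=(NA)_{ii}.
\end{equation}

For the off-diagonal entries we use induction on $|V|$; there are none when $|V|=1$. Let $A'$ be $A$ without row and column $i$, and put $\Delta'=\Delta(A')$ and $N'=N(A')$. A 1-connection from $i$ to $i$ is the isolated vertex $i$ together with a linear subgraph on $V\setminus\{i\}$. For $j\ne i$, a 1-connection from $i$ to $j$ is a first edge $i\to l$, with $l\neq i$, together with a 1-connection from $l$ to $j$ on $V\setminus\{i\}$. Neither decomposition changes the cycles, so
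\begin{equation}\label{eq:vertex}
N_{ii}=-\Delta',
\qquad
N_{ij}=\sum_{l\ne i}a_{il}\,N'_{lj}\quad(j\ne i).
\end{equation}
By induction $N'A'=\Delta'I$. Thus, for $k\ne i$,
\[
(NA)_{ik}=-\Delta'a_{ik}+\sum_{l\ne i}a_{il}\,(N'A')_{lk}
=-\Delta'a_{ik}+a_{ik}\Delta'=0. \qedhere
\]
\end{proof}

It remains to check that we may divide by $\Delta$. In \cite{AGHT,BC} the determinant is defined to be $(-1)^{|V|}\Delta$, so a reader who grants that invertible matrices have nonzero determinant can skip the next lemma. We prove it by the usual basis exchange, so that even this fact is not assumed.

\begin{lemma}\label{lem:nonzero}
If $A$ is invertible, then $\Delta\ne0$.
\end{lemma}

\begin{proof}
Suppose that $A$ is invertible and $\Delta=0$. Then $N=0$ by Proposition~\ref{prop:main}. Row $i$ of $N$ does not depend on column $i$ of $A$, since no 1-connection from $i$ has an edge entering $i$. So, by \eqref{eq:edge}, $\Delta$ stays zero however we change that column. Replace it by a standard basis vector outside the span of the other columns. The new matrix is again invertible with $\Delta=0$. Repeating this for each column in turn, we reach a permutation matrix with $\Delta=0$. But a permutation matrix has exactly one linear subgraph of nonzero weight, a contradiction.
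\end{proof}

Now let $G=(V,D,B)$ be a mixed graph and let $\Lambda\in\Rreg$. As in \cite{AGHT}, let $\widetilde D$ be the directed graph on $V$ that has a self-loop of weight $1$ at each vertex and an edge $i\to j$ of weight $-\lambda_{ij}$ for each $(i,j)\in D$.

\begin{theorem}[1-connection rule, {\cite[Thm.~3.2]{AGHT}}]\label{thm:rule}
For every mixed graph $G=(V,D,B)$ on $n$ vertices and all $\Lambda\in\Rreg$ and $\Omega\in PD(B)$, the entries of $\Sigma=\phi_G(\Lambda,\Omega)$ are
\[
\sigma_{ij}=
\frac{\displaystyle\sum_{k,l=1}^n
\Big[\sum_{C\in\calC_{l\to i}}(-1)^{c(C)+1}w(C)\Big]\,\omega_{lk}\,
\Big[\sum_{C'\in\calC_{k\to j}}(-1)^{c(C')+1}w(C')\Big]}
{\displaystyle\Big[\sum_{L\in\calL}(-1)^{c(L)}w(L)\Big]^2},
\]
where the 1-connections and linear subgraphs are those of $\widetilde D$.
\end{theorem}

\begin{proof}
Take $A=I-\Lambda$. The graph $\widetilde D$ is obtained from the graph in Definition~\ref{def:sums} by discarding edges of weight zero, so the three bracketed sums are $N_{li}$, $N_{kj}$ and $\Delta$. Proposition~\ref{prop:main} and Lemma~\ref{lem:nonzero} give $A^{-1}=N/\Delta$. Therefore $\Sigma=N^T\Omega N/\Delta^2$, which is the stated formula.
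\end{proof}

\begin{remark}
The matrix $(-1)^{|V|}N$ is the adjugate of $A$, so Proposition~\ref{prop:main} is Cramer's rule in graphical form. Its off-diagonal part is the cancellation that the standard proof imports from the theory of determinants and that \cite{zeilberger} obtains by an involution. Here that step is the last display in the proof of the proposition.
\end{remark}

We next specialize to acyclic graphs. For a path $p$ in $D$, let $\lambda^p$ be the product of the $\lambda_{uv}$ over its edges. A \emph{trek} between $i$ and $j$ is a pair of paths, $p$ from $l$ to $i$ and $q$ from $k$ to $j$, such that $l=k$ or $l\leftrightarrow k\in B$. Its monomial is $\lambda^p\omega_{lk}\lambda^q$.

\begin{corollary}[Trek rule, see \cite{STD}]
If $D$ is acyclic, then $\sigma_{ij}$ is the sum of the monomials of all treks between $i$ and $j$.
\end{corollary}

\begin{proof}
We argue as in \cite[Cor.~3.3]{AGHT}. All cycles of $\widetilde D$ are self-loops, so $\Delta=(-1)^n$. A path $p$ with $m$ edges is the path of exactly one 1-connection. That 1-connection has $n-m-1$ self-loops and contributes $(-1)^{n-m}(-1)^m\lambda^p=(-1)^n\lambda^p$ to $N$. The factors $(-1)^n$ cancel in Theorem~\ref{thm:rule}.
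\end{proof}

Equations \eqref{eq:edge} and \eqref{eq:vertex} also compute the sums in the rule. We illustrate this on the graph of \cite[Ex.~4.2]{drton}, which is also treated in \cite[Ex.~3.4]{AGHT}.

\begin{example}
Let $D$ consist of the edges $1\to2$ and $1\to3$ and the cycle $2\to3\to4\to2$, and let $B=\{3\leftrightarrow4\}$. Put $\gamma=\lambda_{23}\lambda_{34}\lambda_{42}$. Deleting vertex $1$ from $\widetilde D$ leaves the cycle and three self-loops, for which
\[
\Delta'=\gamma-1,\qquad
N'=-\begin{pmatrix}
1&\lambda_{23}&\lambda_{23}\lambda_{34}\\
\lambda_{34}\lambda_{42}&1&\lambda_{34}\\
\lambda_{42}&\lambda_{42}\lambda_{23}&1
\end{pmatrix}.
\]
By \eqref{eq:vertex}, $N_{11}=1-\gamma$ and $(N_{12},N_{13},N_{14})=(-\lambda_{12},-\lambda_{13},0)\,N'$. The only edge of $\widetilde D$ entering $1$ is its self-loop. Hence $\Delta=1-\gamma$ by \eqref{eq:edge}, and $N_{lj}=-N'_{lj}$ for $l,j\ne1$. Theorem~\ref{thm:rule} now gives
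\begin{align*}
(1-\gamma)^2\sigma_{24}
={}&(\lambda_{12}+\lambda_{13}\lambda_{34}\lambda_{42})\,\omega_{11}\,
(\lambda_{12}\lambda_{23}\lambda_{34}+\lambda_{13}\lambda_{34})\\
&+\omega_{22}\lambda_{23}\lambda_{34}+\omega_{33}\lambda_{34}^2\lambda_{42}
+\omega_{44}\lambda_{42}+2\omega_{34}\lambda_{34}\lambda_{42}.
\end{align*}
\end{example}

We close with the second main theorem of \cite{AGHT}. A mixed graph is \emph{simple} if no two vertices are joined by more than one edge, counting both kinds. Following \cite{AGHT}, we call $\phi_G$ \emph{generically finite-to-one} if almost every point of its domain has a neighborhood on which $\phi_G$ is injective. The idea of testing the Jacobian at $(\Lambda,\Omega)=(0,I)$ comes from \cite[Lem.~6]{ADDOW}, and \cite{AGHT} also specializes to $\Lambda=0$. We only shorten the computation, which needs neither the 1-connection rule nor the rank reduction of \cite[Lem.~5]{ADDOW}.

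\begin{theorem}[{\cite[Thm.~4]{ADDOW}, \cite[Thm.~3.5]{AGHT}}]
The parametrization $\phi_G$ of a simple mixed graph $G$ is generically finite-to-one.
\end{theorem}

\begin{proof}
Consider the pairs of matrices $(X,Y)$ such that $X$ is supported on $D$, and $Y$ is symmetric and supported on $B$ and the diagonal. They form a vector space of dimension $d=|V|+|D|+|B|$. The domain of $\phi_G$ is an open subset of this space containing $(0,I)$, and
\[
\phi_G(tX,\,I+tY)=I+t\,(X^T+Y+X)+O(t^2).
\]
Since $G$ is simple, the matrices $X^T$, $Y$ and $X$ have pairwise disjoint supports, so their sum vanishes only if $X=Y=0$. Thus the differential at $(0,I)$ is injective, and some $d\times d$ minor of the Jacobian is nonzero there. This minor is a rational function, so its zero set has measure zero. At every point of the domain outside that set, the inverse function theorem, applied to the corresponding $d$ coordinates of $\phi_G$, shows that $\phi_G$ is injective on a neighborhood.
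\end{proof}

\end{document}
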